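\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Def}{\bf Definition}
\newtheorem{Rmk}{\bf Remark}
\newtheorem{Exam}{\bf Example}
\newtheorem{Assn}{\bf Assumption}
\newtheorem{Thm}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\dd}{{\rm d}}
\newcommand{\End}{\hfill$\square$}
\newenvironment{proof}{{\em Proof.}}{\hfill $\blacksquare$}

\begin{document}

\title{Gluing Inelastic Impacts into Observer Forms: Polynomial Invariants and the Least Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which systems with impacts can be glued into one of two classical observer forms: the linear form with output injection and the triangular high-gain form.
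Consider a smooth plant of any dimension whose only output is the distance to a wall, which it hits transversally at infinitely many speeds.
We prove that a form of order $m$ forces the impacts to preserve a nonconstant polynomial of degree less than $m$ in the normal velocity.
This excludes a constant coefficient of restitution below one, in every order.
If the coefficient lies between $(1-\epsilon)\lambda$ and $\lambda<1$ throughout the speed range $[1,\kappa]$, $\kappa\ge2$, then the order is at least proportional to $\kappa^\beta\log(2/\epsilon)$, where $\beta\in(0,1/2)$ solves $\cos\pi\beta=\lambda^\beta$.
The bound is sharp up to a factor depending only on $\lambda$.
A suitable restitution law in this range attains it for the bouncing ball, and for every one-degree-of-freedom oscillator whose force is at most quadratic in the velocity.
\end{abstract}

\section{Introduction}

A mechanical system that strikes a wall is a basic example of a hybrid system \cite{GS09}.
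Its velocity jumps while its measured position stays continuous, so the jump times are hard to read from the output.
Observers for such systems are commonly reset at the impacts \cite{MT01}, or stop using the output when an impact is expected \cite{BS24}.

A different idea is to identify each state before a jump with the state after it \cite{SS05}.
Kim, Shim, and Seo \cite{KSS19} turned this idea into a design method.
Their gluing function maps the plant to a continuous-time system in some $\R^m$, and an observer for that system needs no knowledge of the jumps.
Gluing functions exist under mild assumptions; see \cite[Remark 2]{KSS19} and the recent embedding theorem of \cite{TLS26}.
The difficulty is to find one for which the glued system has a form suited to observer design.
A sufficient condition for reaching a linear system with output injection is given in \cite[Theorem 2]{KSS19}, and \cite[Example 1]{KSS19} reaches this form in $\R^3$ for a ball with elastic impacts.
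The immersion observers of Menini and Tornamb\`e \cite{MT16} also assume elastic impacts.
More general plants are treated by Tran et al.\ \cite{TG24}, who glue the plant into a stable filter of its output, but there the transformation depends on the poles of the filter.
In the classical forms of \cite{KI83} and \cite{GHO92}, a single transformation serves for every convergence rate.
To our knowledge, it has not been settled whether inelastic impacts can be glued into these forms when $m$ is large, or how large $m$ must be.

In this paper, we answer both questions for smooth plants with transversal impacts whose only output is the distance to the wall (Section \ref{sec:forms}).
We show that either form requires a polynomial in the normal velocity that the impacts preserve.
Newton's law with a coefficient $\lambda\in(0,1)$ has no such polynomial, so the elastic example of \cite{KSS19} does not extend to it in any dimension.
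For one-degree-of-freedom oscillators whose force is at most quadratic in the velocity, we determine exactly which restitution laws admit a gluing function into the linear form, and we construct one of least order (Section \ref{sec:exact}).
Some of these laws are dissipative.
Our main result is the order that dissipation requires.
Among plants whose coefficient of restitution stays in $[(1-\epsilon)\lambda,\lambda]$ for speeds in $[1,\kappa]$, where $\kappa\ge2$ and $0<\epsilon\le1$, the least order of a form is
\begin{equation*}
\kappa^{\beta}\log(2/\epsilon),\qquad \cos\pi\beta=\lambda^\beta,\quad 0<\beta<\tfrac12,
\end{equation*}
up to factors that depend only on $\lambda$ (Section \ref{sec:order}).

Immersion into the linear form has been studied for systems without jumps in \cite{Jou03,BS04}.
Our lower bound adapts the comparison argument behind the $\cos\pi\rho$ theorem for entire functions \cite{Kje60,Hay89}, and our upper bound uses the classical asymptotics of products with zeros on a ray \cite{Lev96}.

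{\em Notation:}
Smooth means $C^\infty$, up to the boundary when there is one.
The Lie derivative of $h$ along $f$ is $L_fh$.
Polynomials have real coefficients, $\log$ is the natural logarithm, and ${\rm i}$ is the imaginary unit.

\section{Observer Forms after Gluing}\label{sec:forms}

\subsection{Standing Assumptions}

The plant is
\begin{align*}
\dot x&=f(x) &&\text{when } x\in\CC,\\
x^+&=g(x) &&\text{when } x\in\DD,
\end{align*}
with the scalar output $y=h(x)$.
A {\em flow arc} is a solution of $\dot x=f(x)$ in $\CC$.

\begin{Assn}\label{ass:plant}
The plant has the following properties.\\
{\bf (A1)} $\CC\subset\R^n$ is a smooth submanifold with boundary, $f$ is a smooth vector field on $\CC$, $g$ is injective, and $\p\CC$ is the disjoint union of $\DD$ and $\GG:=g(\DD)$.\\
{\bf (A2)} $h:\CC\to[0,\infty)$ is smooth and vanishes on $\p\CC$. For each $x\in\DD$, the {\em impact speed} and the {\em rebound speed}
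$$v^-(x):=-L_fh(x),\qquad v^+(x):=(L_fh)(g(x))$$
are positive.\\
{\bf (A3)} $v^-$ takes infinitely many values. \End
\end{Assn}

By (A2), a flow arc ends at each point of $\DD$ and one starts at each point of $\GG$.
The ratio $v^+/v^-$ is the {\em coefficient of restitution}.
It may depend on the whole state, and other components of the state may jump as well.

Our constructions concern the following special case.
An {\em impact oscillator} is a plant with $\CC=\{x\in\R^2:x_1\ge0,\ x\ne0\}$, $\DD=\{(0,-v):v>0\}$, $y=x_1$, and
\begin{equation}\label{eq:osc}
\begin{gathered}
\dot x_1=x_2,\qquad \dot x_2=F_0(x_1)+F_1(x_1)x_2+F_2(x_1)x_2^2,\\
g(0,-v)=(0,R(v)).
\end{gathered}
\end{equation}
Here $F_0,F_1,F_2$ are smooth on $\R$, and the {\em restitution law} $R$ is an increasing diffeomorphism of $(0,\infty)$.
The bouncing ball has $F_0=-\rho<0$ and $F_1=F_2=0$.
Newton's law is $R(v)=\lambda v$.

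\subsection{Observer Forms}

We first recall the central notion of \cite{KSS19}.

\begin{Def}
A {\em gluing function} is a map $\psi:\CC\to\R^m$ such that\\
{\bf (G1)} $\psi\circ g=\psi$ on $\DD$;\\
{\bf (G2)} $\psi$ is injective on $\CC\setminus\DD$;\\
{\bf (G3)} $\psi$ is $C^1$;\\
{\bf (G4)} $\dd\psi$ is injective on every tangent space of $\CC$;\\
{\bf (G5)} compact subsets of $\psi(\CC)$ have compact preimages. \End
\end{Def}

Our lower bounds use only the first two properties, and our constructions have all five.

\begin{Def}\label{def:form}
An {\em observer form of order $m$} is a continuous map $\psi:\CC\to\R^m$ satisfying (G1) and (G2) such that, along every flow arc, $\zeta=\psi(x)$ solves
\begin{equation}\label{eq:form}
\begin{aligned}
\dot\zeta_i&=\zeta_{i+1}+a_i(y,\zeta_1,\dots,\zeta_i),\qquad 1\le i\le m,\\
\zeta_1&=\phi(y),
\end{aligned}
\end{equation}
where $\zeta_{m+1}:=0$ and one of the following holds:\\
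{\bf (O1)} $\phi$ and the $a_i$ are continuous functions of $y$ alone;\\
{\bf (O2)} $\phi$ is smooth, and the $a_i$ are locally Lipschitz and are smooth in $y$ for each fixed $\zeta$.\\
Under (O1), the form is called {\em linear}. \End
\end{Def}

Under (O1), the observer
\begin{equation}\label{eq:obs}
\dot{\hat\zeta}_i=\hat\zeta_{i+1}+a_i(y)+k_i\big(\phi(y)-\hat\zeta_1\big),\qquad \hat\zeta_{m+1}:=0,
\end{equation}
has an error that does not jump and obeys a linear equation with the freely chosen characteristic polynomial $s^m+k_1s^{m-1}+\dots+k_m$.
Both \cite[Theorem 2]{KSS19} and \cite[Example 1]{KSS19} produce forms of this kind.
Condition (O2) gives the triangular form used for high-gain observers \cite{GHO92}.

\begin{Rmk}
It is natural to place the jumps on a level set of $h$, as (A2) does.
Suppose only that $y$ is continuous at the jumps while $\dot y$ is not, and that \eqref{eq:form} holds with $\phi$ smooth and injective, as in \cite[Theorem 2]{KSS19}.
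By (G1), $\dot\zeta_1=\phi'(y)\dot y$ is continuous at the jumps, so $\phi'=0$ on $h(\DD)$.
Thus $h(\DD)$ contains no interval, and $h$ is constant on each connected component of $\DD$. \End
\end{Rmk}

One might hope to absorb an inelastic impact into a singularity of $\phi$ or $a_i$ at the wall, such as a fractional power.
For linear forms this is impossible.

\begin{Lem}\label{lem:smooth}
Under Assumption \ref{ass:plant}, the functions $\phi,a_1,\dots,a_m$ of a linear observer form are smooth on $[0,y_0]$ for some $y_0>0$.
\end{Lem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Polynomial Invariants of the Impacts}\label{sec:exact}

\subsection{A Necessary Condition}

We call a polynomial $P$ an {\em invariant} of the plant if
\begin{equation*}
P(v^+(x))=P(-v^-(x))\qquad\text{for all }x\in\DD.
\end{equation*}
For elastic impacts, $P(w)=w^2$ is an invariant.

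\begin{Thm}\label{thm:inv}
If a plant satisfying Assumption \ref{ass:plant} has an observer form of order $m$, then it has a nonconstant invariant of degree at most $m-1$.
\end{Thm}

\begin{proof}
By (G1), (G2), and the injectivity of $g$, the map $\psi$ is not constant on $\DD$, whereas $\psi_1=\phi(0)$ there.
Choose $r\in\{1,\dots,m-1\}$ so that $\psi_1,\dots,\psi_r$ are constant on $\DD$ and $\psi_{r+1}$ is not.
By (G1), the first $r$ components take the same constant values on $\GG$.
Subtracting constants from $\zeta$ preserves the structure of \eqref{eq:form}, so we may assume that $\psi_1=\dots=\psi_r=0$ on $\p\CC$.

Put $b_0:=\phi$ and $b_j(y):=-a_j(y,0,\dots,0)$ for $1\le j\le r$.
These functions are smooth near $y=0$, by (O2) or Lemma \ref{lem:smooth}.
Let $q$ be the largest number in $\{1,\dots,r\}$ such that $b_j(y)=O(y^{q-j})$ for $0\le j\le q$.
It exists because $b_0(0)=0$.
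For $0\le j\le q$, write
$$b_j(y)=\frac{c_j\,y^{q-j}}{(q-j)!}+O(y^{q-j+1}),$$
and define $P(w):=\sum_{j=0}^q c_jw^{q-j}$.
If $q<r$, the maximality of $q$ implies that $P$ is not the zero polynomial.
We claim that
\begin{equation}\label{eq:trace}
\psi_{q+1}(x)=P(L_fh(x))\qquad\text{for all }x\in\p\CC.
\end{equation}

Fix $x\in\p\CC$, let $w:=L_fh(x)$, and follow the flow arc that ends or starts at $x$ at time $0$.
Then $y=wt+O(t^2)$.
For $i\le q$, we have $\zeta_i(0)=0$ and
\begin{equation}\label{eq:expand}
\dot\zeta_i=\zeta_{i+1}-\frac{c_i(wt)^{q-i}}{(q-i)!}+O\Big(|t|^{q+1-i}+\sum_{j\le i}|\zeta_j|\Big).
\end{equation}
The bounds $\zeta_i=O(|t|^{\min(l,\,q+1-i)})$, $i\le q+1$, hold for $l=0$.
If they hold for some $l$, then \eqref{eq:expand} gives $\dot\zeta_i=O(|t|^{\min(l,\,q-i)})$ for $i\le q$, and integration gives them for $l+1$.
Hence the remainder in \eqref{eq:expand} is $O(|t|^{q+1-i})$.
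Starting from $\zeta_{q+1}=\psi_{q+1}(x)+o(1)$ and integrating \eqref{eq:expand} for $i=q,\dots,1$, we obtain
$$\zeta_i=\Big(\psi_{q+1}(x)-\sum_{j=i}^q c_jw^{q-j}+o(1)\Big)\frac{t^{q+1-i}}{(q+1-i)!}.$$
On the other hand, $\zeta_1=b_0(y)=(c_0w^q+o(1))t^q/q!$.
Comparing the two expressions for $\zeta_1$ proves \eqref{eq:trace}.

If $q<r$, then $\psi_{q+1}=0$ on $\p\CC$, so \eqref{eq:trace} and (A3) give $P$ infinitely many zeros, a contradiction.
Therefore $q=r\le m-1$.
Now \eqref{eq:trace} shows that $P$ is nonconstant, and (G1) shows that it is an invariant.
\end{proof}

\begin{Cor}\label{cor:newton}
Let Assumption \ref{ass:plant} hold, and let $v^+=\lambda v^-$ on $\DD$ for a constant $\lambda\in(0,1)$.
Then the plant has no observer form of any order.
\end{Cor}

\begin{proof}
By (A3), an invariant satisfies $P(\lambda v)=P(-v)$ identically.
If its degree were $N\ge1$, the leading coefficients would give $\lambda^N=(-1)^N$.
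\end{proof}

\begin{Rmk}\label{rem:kkl}
Using several functions of $y$ as outputs does not help.
Replace \eqref{eq:form} by $\dot\zeta=A\zeta+a(y)$ and $C\zeta=\phi(y)$, where $a$ and $\phi$ are continuous and $(A,C)$ is any observable pair.
For some row $c$ of $C$, the functions $cA^{i-1}\psi$, $1\le i\le m$, are not all constant on $\DD$.
If $s^m+\chi_1s^{m-1}+\dots+\chi_m$ is the characteristic polynomial of $A$, then the functions $c(A^{i-1}+\chi_1A^{i-2}+\dots+\chi_{i-1}I)\psi$ satisfy (G1), \eqref{eq:form}, and (O1), by the Cayley--Hamilton theorem.
They are not all constant on $\DD$, which is the only consequence of (G2) used above.
So Theorem \ref{thm:inv} still holds.

This has a consequence for the filters of \cite{TG24}.
Suppose that one map $\psi$ yields both $\dot\zeta=A\zeta+a(y)$ and $\dot\zeta=\tilde A\zeta+\tilde a(y)$, with $a$ and $\tilde a$ continuous, and that $A$ and $\tilde A$ have no common eigenvalue.
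Then $(A-\tilde A)\zeta$ is a function of $y$, and $(A,A-\tilde A)$ is observable by the eigenvector test.
Hence, for the plants of Corollary \ref{cor:newton}, no continuous map satisfying (G1) and (G2) serves two such filters. \End
\end{Rmk}

\subsection{Observer Design}

For impact oscillators, we have an exact criterion.
It depends on the restitution law alone, and its proof constructs the gluing function by quadratures.

\begin{Thm}\label{thm:exact}
For an impact oscillator \eqref{eq:osc}, the following are equivalent.
\begin{itemize}
\item[(a)] Some gluing function is a linear observer form of order at most $m$.
\item[(b)] There is an invariant $P$ of degree at most $m-1$ with $wP'(w)>0$ for all real $w\ne0$.
\end{itemize}
Under (b), one can take $\psi$, $\phi$, and the $a_i$ smooth, with $\phi$ injective on $[0,\infty)$.
\end{Thm}

\begin{proof}
(b)$\Rightarrow$(a):
Write $P(w)=\sum_{j=0}^Np_jw^j$, where $N\ge2$ and $p_N>0$.
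We may assume $p_0=0$.
With a parameter $s$ and $T_{N+1}=T_{N+2}=0$, define $T_j(y,s)$ for $j=N,\dots,0$ by the scalar linear equations
\begin{equation}\label{eq:rec}
\begin{aligned}
\p_yT_j+jF_2T_j&=\big(s-(j+1)F_1\big)T_{j+1}\\
&\quad-(j+2)F_0T_{j+2},\qquad T_j(0,s)=p_j.
\end{aligned}
\end{equation}
Then $T_j$ is smooth in $y$ and is a polynomial of degree at most $N-j$ in $s$.
Define $\psi_1,\dots,\psi_{N+1}$ on $\R^2$ by
$$T(x,s):=\sum_{j=0}^NT_j(x_1,s)x_2^j=\sum_{i=1}^{N+1}\psi_i(x)s^{N+1-i}.$$
Equation \eqref{eq:rec} says that the coefficient of $x_2^{j+1}$ in $L_fT-sT$ vanishes.
Hence $L_fT-sT=F_0T_1-sT_0$ depends only on $x_1$ and $s$.
Writing it as $-\phi(x_1)s^{N+1}+\sum_ia_i(x_1)s^{N+1-i}$ and comparing powers of $s$ gives $\psi_1=\phi$ and $L_f\psi_i=\psi_{i+1}+a_i$, with $\psi_{N+2}=0$.
This is \eqref{eq:form}.

It remains to check (G1--5).
Smoothness gives (G3), and the initial conditions in \eqref{eq:rec} give
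\begin{equation}\label{eq:wall}
\psi(0,w)=(0,\dots,0,P(w)),
\end{equation}
which implies (G1).
Let $\ell_j(y)$ be the coefficient of $s^{N-j}$ in $T_j$.
Then $\ell_j'+jF_2\ell_j=\ell_{j+1}$, with $\ell_{N+1}=0$, $\ell_N(0)=p_N$, and $\ell_j(0)=0$ for $j<N$.
Thus $\ell_0,\dots,\ell_N$ are positive for $y>0$.
In particular, $\phi=\ell_0$ satisfies $\phi(0)=0$ and $\phi'=\ell_1>0$ on $(0,\infty)$.
Since $\psi_2=\phi'(x_1)x_2-a_1(x_1)$, the pair $(\psi_1,\psi_2)$ is an injective immersion on $\{x_1>0\}$, and $\psi_1$ separates this set from $\GG$.
As $P$ is injective on $(0,\infty)$, (G2) follows.

At $(0,w)$, the identity $L_f\psi_N=\psi_{N+1}+a_N$ reads $w\,\p_{x_1}\psi_N=P(w)+a_N(0)$, and $w=0$ gives $a_N(0)=0$.
For $w\ne0$, the Jacobian determinant of $(\psi_N,\psi_{N+1})$ at $(0,w)$ is therefore $P(w)P'(w)/w\ne0$.
This proves (G4).

Finally, consider the preimage of a compact subset of $\psi(\CC)$ in the closed half-plane $\{x_1\ge0\}$.
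It is closed, and it omits the origin because $\psi(0)=0\notin\psi(\CC)$.
On it, $x_1$ is bounded because $\phi(x_1)$ lies in a compact subset of $\phi([0,\infty))$.
Then $x_2$ is bounded too, because $\psi_{N+1}$ is a polynomial in $x_2$ with continuous coefficients and leading coefficient $\ell_N(x_1)>0$.
This proves (G5).

(a)$\Rightarrow$(b):
Each $\psi_i$ is a polynomial of degree at most $i-1$ in $x_2$.
This is clear for $\psi_1=\phi(x_1)$.
If it holds for $\psi_i$, the coefficients are $C^1$ in $x_1$ by (G3) and interpolation, and then it holds for $\psi_{i+1}=L_f\psi_i-a_i(x_1)$.
So the polynomials $P_i(w):=\psi_i(0,w)$ are invariants of degree at most $m-1$, and they are not all constant.

The real rational functions $Q$ with $Q(R(v))=Q(-v)$ for all but finitely many $v>0$ form a field.
By the theorem of L\"uroth and Noether \cite[Ch.~1]{Sch00}, a field between $\R$ and $\R(w)$ that contains a nonconstant polynomial equals $\R(P)$ for some polynomial $P$.
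Thus $P$ is an invariant and $P_i=\Theta_i\circ P$ with $\Theta_i$ rational.
Since $P$ maps $\mathbb C$ onto $\mathbb C$, no $\Theta_i$ has a finite pole, so each is a polynomial.
Hence $\deg P\le m-1$.
A real zero $w\ne0$ of $P'$ would give $\p_{x_2}\psi(0,w)=0$, contrary to (G4).
By $P(R(v))=P(-v)$, the signs of $P'$ on the two half-lines are opposite, so $P$ or $-P$ satisfies (b).
\end{proof}

\begin{Exam}
For the bouncing ball and $P(w)=2w^2$, recursion \eqref{eq:rec} returns the gluing function of \cite[Example 1]{KSS19}.
Now take $P(w)=w^2+w^3+w^4$, for which $wP'(w)=w^2(2+3w+4w^2)>0$ when $w\ne0$.
Define $R$ by $P(R(v))=P(-v)$.
Since $P(-v)<P(v)$ for $v>0$, every impact loses energy; for instance, $R(1)\approx0.68$.
With $(x_1,x_2)=(y,w)$, the recursion gives
\begin{align*}
\psi_1&=y^4/24,\qquad \psi_2=y^3(1+w)/6,\\
\psi_3&=y^2(1+w+w^2)/2+3\rho y^3/2,\\
\psi_4&=y(w+w^2+w^3)+\rho y^2(5+7w)/2,\\
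\psi_5&=w^2+w^3+w^4+\rho y(2+3w+4w^2)+4\rho^2y^2,
\end{align*}
together with $\phi(y)=y^4/24$ and
\begin{gather*}
a_1=-\tfrac16y^3,\qquad a_2=-\tfrac12y^2-\tfrac53\rho y^3,\qquad a_3=-3\rho y^2,\\
a_4=-3\rho y-\tfrac{15}2\rho^2y^2,\qquad a_5=-3\rho^2y.
\end{gather*}
So \eqref{eq:obs} is a fifth-order observer with linear error dynamics for the glued state of this dissipative ball. \End
\end{Exam}

\section{The Order Required by Dissipation}\label{sec:order}

Newton's law is an idealization, and a plant usually operates in a bounded range of speeds.
One may therefore try to avoid Corollary \ref{cor:newton} by using a nearby law on that range.
This section determines the order that is then needed.

\subsection{Standing Assumptions}

Fix $\lambda\in(0,1)$, $\kappa\ge2$, and $\epsilon\in(0,1]$.

\begin{Assn}\label{ass:band}
For every $v\in[1,\kappa]$, there is $x\in\DD$ with $v^-(x)=v$ and
$(1-\epsilon)\lambda v\le v^+(x)\le\lambda v$. \End
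\end{Assn}

The lower endpoint $1$ only fixes the unit of $y$, so $\kappa$ is the ratio of the highest speed to the lowest.
Nothing is required at other speeds.
For $\epsilon=1$, the assumption only bounds the coefficient of restitution from above.

Let $\beta\in(0,1/2)$ be the solution of
\begin{equation}\label{eq:beta}
\cos\pi\beta=\lambda^\beta.
\end{equation}
It exists and is unique, because $\log\cos\pi\beta-\beta\log\lambda$ is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1/2$.
For example, $\beta=1/4$ when $\lambda=1/4$, and $\beta=1/3$ when $\lambda=1/8$.
The exponent tends to $0$ as $\lambda\to1$ and to $1/2$ as $\lambda\to0$.

\subsection{Lower Bound}

\begin{Thm}\label{thm:lower}
There is $K_1>0$, depending only on $\lambda$, such that every observer form of a plant satisfying Assumptions \ref{ass:plant} and \ref{ass:band} has order
$$m\ge K_1\,\kappa^\beta\log(2/\epsilon).$$
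\end{Thm}

\begin{proof}
Let $P$ be the invariant from Theorem \ref{thm:inv}, of degree $N\le m-1$.
We view it as a function on $\mathbb C$ and normalize it so that $P(0)=0$ and $\max_{|z|\le1}|P(z)|=1$.
The function $u:=\max(\log|P|,0)$ is continuous and subharmonic, and it vanishes on the unit disk.
We compare it with
$$H(z):=|z|^\beta\cos(\beta\arg z),\qquad|\arg z|\le\pi,$$
which is continuous on $\mathbb C$ and harmonic off the ray $(-\infty,0]$.
By \eqref{eq:beta}, we have $\lambda^\beta|z|^\beta\le H(z)\le|z|^\beta$ and
\begin{equation*}
H(-t)=H(\lambda t)=(\lambda t)^\beta\qquad\text{for all }t>0.
\end{equation*}
Thus $H$ is preserved by Newton's law, which explains the choice of $\beta$.

The ratio $u(-t)/H(-t)$ vanishes on $(0,1]$, is positive for large $t$, and tends to zero as $t\to\infty$.
So it attains a maximum $S>0$ at some $t_*>1$.
The function $u-SH$ is subharmonic off the ray, is nonpositive on the ray, and tends to $-\infty$ at infinity.
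By the maximum principle,
\begin{equation}\label{eq:major}
u\le SH\ \text{ on }\mathbb C,\qquad u<SH\ \text{ off }(-\infty,0].
\end{equation}

Suppose that $t_*\le\kappa$.
Assumption \ref{ass:band} then gives $v^+\in(0,\lambda t_*]$ with $P(v^+)=P(-t_*)$.
Hence
$$u(v^+)=u(-t_*)=SH(\lambda t_*)\ge SH(v^+),$$
which contradicts \eqref{eq:major}.
Therefore $t_*>\kappa$.

On the circle $|z|=\lambda^2t_*$, \eqref{eq:major} gives $\log|P|\le S\lambda^{2\beta}t_*^\beta$.
The maximum principle for $P(z)/z^N$ outside this circle yields
$$S\lambda^\beta t_*^\beta=\log|P(-t_*)|\le S\lambda^{2\beta}t_*^\beta+2N\log(1/\lambda).$$
Since $t_*>\kappa$, it follows that
\begin{equation}\label{eq:NS}
N\ge\frac{\lambda^\beta-\lambda^{2\beta}}{2\log(1/\lambda)}\,S\,\kappa^\beta.
\end{equation}

It remains to bound $S$ from below.
Let $M:=\max_{|z|\le4}|P(z)|$.
Schwarz's lemma gives $M\ge4$, while \eqref{eq:major} and $4^\beta<2$ give $M\le\exp(2S)$.
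In particular, $S\ge\log2$.

Put $Q(z):=P(-z)-P(\lambda z)$, so that $|Q|\le2M$ for $|z|\le4$.
Cauchy's estimate gives $|P'|\le M/2$ for $|z|\le2$.
For $v\in[1,2]$ and the rebound speed $v^+$ from Assumption \ref{ass:band}, we get
$$|Q(v)|=|P(v^+)-P(\lambda v)|\le\epsilon M.$$
Consider the harmonic measure of $[1,2]$ in $\{|z|<4\}\setminus[1,2]$, extended by $1$ on that segment.
It is continuous and positive on $\{|z|<4\}$, so its minimum $\vartheta$ on the closed unit disk is a positive absolute constant.
The two-constants theorem \cite[Sec.~4.3]{Ran95} gives $|Q|\le2M\epsilon^\vartheta$ on the unit disk.
On the same disk, $|P(\lambda z)|\le\lambda$ by Schwarz's lemma, so the maximum of $|Q|$ there is at least $1-\lambda$.
Consequently,
$$\vartheta\log(1/\epsilon)\le2S+\log\frac{2}{1-\lambda}.$$
Together with $S\ge\log2$, this bounds $\log(2/\epsilon)$ by $S$ times a constant depending only on $\lambda$.
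The theorem now follows from \eqref{eq:NS}.
\end{proof}

\subsection{Attaining the Bound}

The proof above suggests looking for an invariant whose logarithm grows like $H$.
We build it from the following function.

\begin{Lem}\label{lem:W}
There are an entire function $W$, real on $\R$, and a constant $B>0$, both depending only on $\lambda$, such that\\
{\bf (W1)} $W(0)=1$ and $W$ is increasing on $[0,\infty)$;\\
{\bf (W2)} $|W(z)|\le\exp(B|z|^\beta)$ for all $z\in\mathbb C$;\\
{\bf (W3)} $\max_{0\le t\le v}|W(-t)|\le W(\lambda v)/2$ for all $v\ge1/2$.
\end{Lem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{Thm}\label{thm:upper}
There is $K_2$, depending only on $\lambda$, with the following property.
For all $\kappa\ge2$ and $\epsilon\in(0,1]$, there is a restitution law $R$ with
$$(1-\epsilon)\lambda v\le R(v)\le\lambda v\qquad\text{for all }v\in[1,\kappa]$$
such that every impact oscillator \eqref{eq:osc} with this law has a gluing function that is a linear observer form of order
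$$m\le K_2\,\kappa^\beta\log(2/\epsilon).$$
\end{Thm}

\begin{proof}
We first construct an entire function with the desired behavior and then replace it by a polynomial.
Put $\delta:=\lambda^2\epsilon/16$, and let $\nu$ be the least positive integer with $4^{-\nu}\le\delta$.
Define
$$\omega:=W^{2\nu},\qquad U(z):=\int_0^zt\,\omega(t)\,\dd t.$$
On each real half-line, $U(z)$ is nonnegative and increases with $|z|$.
By (W1), $U(z)\ge z^2/2$ and $U(\theta z)\le\theta U(z)$ for $z\ge0$ and $\theta\in[0,1]$.

Let $v\ge1$.
By (W3), $\omega(-t)\le\delta\omega(\lambda t)$ for $t\ge1/2$, and $\omega(-t)\le\delta\omega(\lambda/2)$ for $0\le t\le1/2$.
By (W1), $\int_0^{1/2}t\,\omega(\lambda/2)\,\dd t\le\int_{1/2}^1t\,\omega(\lambda t)\,\dd t$.
Therefore
\begin{equation}\label{eq:small}
U(-v)\le2\delta\int_0^vt\,\omega(\lambda t)\,\dd t=\frac\epsilon8\,U(\lambda v).
\end{equation}
Now set $\Phi(z):=U(z)+(1-\epsilon/2)U(-\lambda z)$.
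From \eqref{eq:small} and the properties of $U$, we obtain
\begin{gather*}
\Phi((1-\epsilon)\lambda v)\le(1-7\epsilon/8)\,U(\lambda v),\\
(1-\epsilon/2)\,U(\lambda v)\le\Phi(-v)\le(1-3\epsilon/8)\,U(\lambda v),\\
U(\lambda v)\le\Phi(\lambda v).
\end{gather*}
Since $(3\epsilon/8)U(\lambda v)\ge3\delta v^2$, these inequalities give
\begin{equation}\label{eq:gaps}
\Phi((1-\epsilon)\lambda v)+3\delta v^2\le\Phi(-v)\le\Phi(\lambda v)-3\delta v^2.
\end{equation}

Consider the entire function
$$\Gamma(z):=\Phi'(z)/z=\omega(z)+(1-\epsilon/2)\lambda^2\omega(-\lambda z).$$
On $\R$, it is at least $\lambda^2/2$, because $\omega\ge0$ on $\R$ and $\omega\ge1$ on $[0,\infty)$.
By (W2), its modulus on $|z|\le8\kappa$ is at most $M:=2\exp(2\nu B(8\kappa)^\beta)$.
Let $N$ be the least even integer with $2^{-N}M\le\delta$.
Both $\nu$ and $\log(1/\delta)$ are $O(\log(2/\epsilon))$, so $N=O(\kappa^\beta\log(2/\epsilon))$, with constants depending only on $\lambda$.

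Let $\Gamma_N$ be the Taylor polynomial of $\Gamma$ at $0$ of order $N$.
The $j$th Taylor coefficient has modulus at most $M(8\kappa)^{-j}$.
Hence $|\Gamma-\Gamma_N|\le2^{-N}M\le\delta$ for $|z|\le4\kappa$, and
$$|\Gamma_N(z)|\le2M\Big(\frac{|z|}{4\kappa}\Big)^N\le2\delta\Big(\frac{|z|}{2\kappa}\Big)^N\quad\text{for }|z|\ge4\kappa.$$
It follows that $\tilde\Gamma(z):=\Gamma_N(z)+(z/(2\kappa))^N$ is positive on all of $\R$, and that $|\tilde\Gamma-\Gamma|\le2\delta$ on $[-\kappa,\kappa]$.

The polynomial $P(w):=\int_0^wt\,\tilde\Gamma(t)\,\dd t$ has degree at most $N+2$ and satisfies $wP'(w)>0$ for $w\ne0$.
It maps each open half-line diffeomorphically onto $(0,\infty)$, so $P(R(v))=P(-v)$ defines a restitution law $R$.
Moreover, $|P(w)-\Phi(w)|\le\delta w^2$ on $[-\kappa,\kappa]$.
By \eqref{eq:gaps},
$$P((1-\epsilon)\lambda v)<P(-v)<P(\lambda v)\qquad\text{for }v\in[1,\kappa],$$
which gives the stated bounds on $R$.
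Theorem \ref{thm:exact} now provides the gluing function, with $m\le N+3$.
\end{proof}

\section{A Remark}

The lower bound allows any smooth flow, any state dimension, and triangular nonlinearities, while the upper bound is reached by a planar plant and a linear form.
Under Assumptions \ref{ass:plant} and \ref{ass:band}, these additional freedoms can therefore reduce the least order by at most a factor depending on $\lambda$.
The results concern the forms of Definition \ref{def:form} and Remark \ref{rem:kkl} with the single output in (A2).
They do not exclude observers that jump \cite{BS24}, or transformations that are recomputed when the poles change \cite{TG24}.
Also, the observer of Theorem \ref{thm:upper} is exact for the constructed law $R$, and we have not estimated its error on a plant that obeys a different law.

\appendix

\noindent{\em Proof of Lemma \ref{lem:smooth}:}
By (A3), there are points $x^0,\dots,x^m\in\DD$ with distinct impact speeds.
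On the flow arc that ends at $x^l$ at time $0$, time is a smooth function $t_l(y)$ of the output $y\in[0,y_0]$, with $t_l(0)=0$ and $t_l'(0)=-1/v^-(x^l)$.
We choose $y_0>0$ so small that $t_0'(y),\dots,t_m'(y)$ are distinct for every $y\in[0,y_0]$.

Integrating \eqref{eq:form} from $x^l$, with the output as the variable of integration, gives
\begin{equation}\label{eq:volt}
\phi(y)=\eta_l(y)+\sum_{j=1}^m\int_0^yk_{lj}(y,s)\,a_j(s)\,\dd s,
\end{equation}
where
\begin{align*}
\eta_l(y)&:=\sum_{i=1}^m\psi_i(x^l)\frac{t_l(y)^{i-1}}{(i-1)!},\\
k_{lj}(y,s)&:=t_l'(s)\frac{(t_l(y)-t_l(s))^{j-1}}{(j-1)!}
\end{align*}
are smooth.
Put $\alpha_0:=-\phi$.
For $j\ge1$, let $\alpha_j$ be the $j$-fold integral of $a_j$ from $0$, so that $\alpha_j^{(j)}=a_j$ and $\alpha_j^{(i)}(0)=0$ for $i<j$.
At $s=y$, the derivative $(-\p_s)^ik_{lj}$ vanishes for $i<j-1$ and equals $t_l'(y)^j$ for $i=j-1$.
Integrating the $j$th term of \eqref{eq:volt} by parts $j$ times, we obtain
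\begin{align*}
\sum_{j=0}^mt_l'(y)^j\alpha_j(y)&=-\eta_l(y)\\
&\quad-\sum_{j=1}^m\int_0^y\big[(-\p_s)^jk_{lj}(y,s)\big]\alpha_j(s)\,\dd s
\end{align*}
for $l=0,\dots,m$.
The matrix $[t_l'(y)^j]$ is a Vandermonde matrix with distinct nodes, so it has a smooth inverse on $[0,y_0]$.
If all the $\alpha_j$ are $C^p$, then the right-hand sides are $C^{p+1}$, and hence so are the $\alpha_j$.
Since the $\alpha_j$ are continuous, they are smooth.
Thus $\phi$ and the $a_j$ are smooth. \hfill$\blacksquare$

\medskip

\noindent{\em Proof of Lemma \ref{lem:W}:}
Let $z_j:=(j+\sqrt j)^{1/\beta}$ and
$$W_0(z):=\prod_{j=1}^\infty(1+z/z_j).$$
Since $\sum1/z_j<\infty$, the function $W_0$ is entire.
It is real on $\R$ and increases from $1$ to $\infty$ on $[0,\infty)$.

Let $\mu(t)$ be the number of indices $j$ with $z_j\le t$.
It is the integer part of $t^\beta+1/2-\sqrt{t^\beta+1/4}$, and it vanishes for $t\le1$.
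Hence $\mu(t)\le t^\beta$ and
\begin{equation}\label{eq:count}
\mu(t)=t^\beta-t^{\beta/2}+E(t),\qquad|E(t)|\le\min(1,t^{\beta/2}).
\end{equation}
For $z\notin(-\infty,0]$ and $0<\gamma<1$, we have
\begin{gather*}
\log|W_0(z)|={\rm Re}\int_0^\infty\frac{z\,\mu(t)}{t(t+z)}\,\dd t,\\
\int_0^\infty\frac{z\,t^\gamma}{t(t+z)}\,\dd t=d_\gamma z^\gamma,\qquad d_\gamma:=\frac{\pi}{\sin\pi\gamma}.
\end{gather*}
The first identity follows by summing $\log(1+z/z_j)=\int_{z_j}^\infty z/(t(t+z))\,\dd t$, and the second is Euler's integral.
In particular, $|W_0(z)|\le W_0(|z|)\le\exp(d_\beta|z|^\beta)$.

Now let $v\to\infty$, and take $z=\lambda v$ or $z=-v+{\rm i}$.
In both cases, the term $E$ in \eqref{eq:count} contributes $O(\log v)$ to $\log|W_0(z)|$.
Indeed, its integrand is $O(\min(1,t^{\beta/2})/t)$ on $(0,v/2)$, is $O(1/(1+|t-v|))$ on $(v/2,2v)$, and is $O(v/t^2)$ on $(2v,\infty)$.
Moreover, ${\rm Re}\,(-v+{\rm i})^\gamma=v^\gamma\cos\pi\gamma+O(1)$, and $|W_0(-v)|\le|W_0(-v+{\rm i})|$ factor by factor.
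Therefore
\begin{align*}
\log\frac{|W_0(-v)|}{W_0(\lambda v)}&\le d_\beta\big(\cos\pi\beta-\lambda^\beta\big)v^\beta\\
&\quad-d_{\beta/2}\big(\cos\tfrac{\pi\beta}2-\lambda^{\beta/2}\big)v^{\beta/2}+O(\log v).
\end{align*}
By \eqref{eq:beta}, the first term vanishes and $\cos^2(\pi\beta/2)=(1+\lambda^\beta)/2>\lambda^\beta$.
So the right-hand side tends to $-\infty$.

Choose $v_1>0$ such that $|W_0(-t)|\le W_0(\lambda t)/2$ for $t\ge v_1$.
Then choose $v_2\ge v_1$ such that $|W_0(-t)|\le W_0(\lambda v_2)/2$ for $0\le t\le v_1$.
Since $W_0$ increases on $[0,\infty)$, we have $\max_{0\le t\le v}|W_0(-t)|\le W_0(\lambda v)/2$ for all $v\ge v_2$.
Thus $W(z):=W_0(2v_2z)$ satisfies (W1--3) with $B=d_\beta(2v_2)^\beta$. \hfill$\blacksquare$

\end{document}
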